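# A SHORT PROOF OF THE DETECTABILITY CONDITION FOR HIDDEN CLIQUES, WITH A CORRECTED CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we revisit the theorem of Liu and Liu that hidden cliques in a noisy graph can be detected spectrally whenever $\bar C_{-1}\le\sqrt{N/\bar d}$. In full generality the statement is false: we give three cliques that meet the condition and that no algorithm can detect. We prove it with an explicit correction factor, which equals one for two equal cliques and is sharp for the leading eigenvalue when the cliques have equal sizes. The proof covers unequal sizes and weights, a growing number of cliques, and average degrees $\gg\log N$. It uses a coupling, one variance estimate applied twice, and a test vector. The only random matrix result quoted is the standard bound on the norm of pure noise.

***Index Terms*—** Community detection, spectral analysis, random matrix, coupling

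## 1. INTRODUCTION

In this paper we ask when the spectrum of a noisy graph reveals the cliques (communities) hidden in it. Liu and Liu [13, Theorem 3] state that a single inequality, $\bar C_{-1}\le\sqrt{N/\bar d}$, suffices for any number of heterogeneous cliques. Here $\bar d$ is the edge density and $1/\bar C_{-1}$ is a weighted harmonic mean of the clique strengths.

Thresholds of this kind have a large literature. They are classical for low-rank perturbations of homogeneous noise, see e.g., [6, 10]. For identical cliques the threshold was computed heuristically by Nadakuditi and Newman [14], and proved by Han, Lee and Yang [11] using isotropic local laws.

The argument in [13], however, treats the entries of the noise eigenvectors as independent. It also bounds the leading eigenvalue from above, while detection needs a bound from below. This leaves two questions: 1) In what form is the theorem true? 2) How little is needed to prove it?

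For the first question, we show that the printed condition is not sufficient (Proposition 6), so we cannot prove it verbatim in all cases. We prove it with $\bar C_{-1}$ multiplied by an explicit factor $\kappa$ (Theorem 3). For the second, we replace the noise by that of a graph with no cliques. This noise is invariant under relabeling the nodes, so a clique vector can be exchanged for a vector with independent entries. The resolvent is then controlled by Chebyshev's inequality.

Section 2 sets up the model. Section 3 proves the theorem. Section 4 shows that the correction is needed and compares proofs, and Section 5 concludes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

We use the model of [13]. The $N$ nodes are divided into $k\ge2$ cliques $c_i$ of sizes $N_i=p_iN$. For $a\in c_i$ and $b\in c_j$,

$$W_{ab}=\begin{cases}w_i^{in},& i=j,\\ (w_i^{out}+w_j^{out})/2,& i\ne j,\end{cases}\qquad \Delta_i:=w_i^{in}-w_i^{out}>0 .$$

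We observe a symmetric matrix $\tilde W=W+R$ whose entries $\tilde W_{ab}$, $a\le b$, are independent Bernoulli$(W_{ab})$ variables. Let $\bar d$ be the average entry of $W$, which agrees with [13, Eqn. (9)], and put

$$C_i=(1-p_i)\Delta_i,\qquad \bar C_{-1}=\frac{\sum_i 1/(C_iN_i)}{\sum_i 1/N_i},\qquad \kappa=\frac{k-1}{k^2}\sum_i\frac1{p_i},\qquad \sigma^2=N\bar d(1-\bar d).$$

No asymptotic regime is specified in [13], but its proof assumes that the noise spectrum ends at the semicircle edge, which requires large degrees. We let all parameters depend on $N\to\infty$ and assume throughout that

$$\sigma^2\gg \log N+N/N_{\min},\qquad N_{\min}:=\min_i N_i. \tag{1}$$

In particular $N_{\min}\to\infty$. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for operator norm. The symbol $o_P(x)$ denotes a number or matrix whose norm, divided by $x$, tends to zero in probability.

The spectral algorithm computes the largest eigenvalue $z_1$, and a corresponding unit eigenvector $\mathbf v$, of the modularity matrix

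$$\mathcal M=\tilde W-\hat d\,\mathbf 1\mathbf 1^T,$$

where $\hat d$ is the average entry of $\tilde W$. (The matrix subtracted in [13] is $\bar d\,\mathbf 1\mathbf 1^T$ when expected degrees are equal. Otherwise it depends on the hidden partition, so an algorithm cannot use it.)

Let $V$ be the $(k-1)$-dimensional space of zero-sum vectors that are constant on each clique, and let $\Pi$ be the orthogonal projection onto $V$. Following [14], we say that the cliques are *detected* if, with probability tending to one,

1. $z_1$ exceeds the noise edge $2\sigma$ by a constant factor, and
2. $|\Pi\mathbf v|$ is bounded away from zero.

The edge $2\sigma$ is the $\sqrt{4N\bar d}$ of [13], written with the exact Bernoulli variance. It comes from the following known fact.

**Noise bound.** *Let $Y$ be a symmetric $N\times N$ matrix with independent centered entries $|Y_{ab}|\le1$, $a\le b$. Suppose $\sum_bEY_{ab}^2\le s^2$ for all $a$, where $s^2\gg\log N$. Then*

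$$\|Y\|\le(2+o_P(1))\,s. \tag{2}$$

Indeed, [12, Theorem 1.5] gives $(E\,\mathrm{Tr}\,Y^{2q})^{1/2q}\le 2sN^{1/2q}+C\sqrt q\,N^{1/q}$ for every integer $q\ge1$, with $C$ universal. Take $\log N\ll q\ll s^2$ and apply Markov's inequality.

We first describe the signal. Put

$$S=W-\bar d\,\mathbf 1\mathbf 1^T,\qquad B=\Pi S\Pi,\qquad \theta=\|B\|,\qquad \mathbf e=\mathbf 1/\sqrt N .$$

**Proposition 1.** *We have $B\succeq0$, $\theta\ge N/(\kappa\bar C_{-1})$ and $\lambda_{\max}(S)=\|S\|$. Moreover, for every $\mathbf x$,*

$$\mathbf x^TS\mathbf x=\mathbf x^TB\mathbf x+2(\mathbf e^T\mathbf x)(\mathbf e^TS\Pi\mathbf x). \tag{3}$$

*Proof.* Let $\mathbf w$ list the out-weights of the nodes and let $\mathbf 1_i$ be the indicator of $c_i$. Then

$$W=\tfrac12(\mathbf w\mathbf 1^T+\mathbf 1\mathbf w^T)+\sum_i\Delta_i\mathbf 1_i\mathbf 1_i^T .$$

As $\Pi\mathbf 1=0$, we get $B=\sum_i\Delta_i(\Pi\mathbf 1_i)(\Pi\mathbf 1_i)^T\succeq0$, where $|\Pi\mathbf 1_i|^2=N_i(1-p_i)$. By Cauchy–Schwarz,

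$$(k-1)\theta\ge\mathrm{Tr}\,B=\sum_iC_iN_i\ge\frac{k^2}{\sum_i1/(C_iN_i)}=\frac{(k-1)N}{\kappa\bar C_{-1}} .$$

Eqn. (3) holds because the range of $S$ lies in $V\oplus\mathbb R\mathbf e$ and $\mathbf e^TS\mathbf e=0$. By (3), reversing the $\mathbf e$-component of $\mathbf x$ gives a vector $\mathbf x'$ with $\mathbf x'^TS\mathbf x'\ge-\mathbf x^TS\mathbf x$. Hence $\lambda_{\max}(S)=\|S\|$. □

## 3. SPECTRAL ANALYSIS OVER HETEROGENEOUS CLIQUES

### 3.1. Spectral analysis

We start with a graph that has no cliques. Let $\tilde W^0$ be symmetric with independent Bernoulli$(\bar d)$ entries on and above the diagonal, and let

$$X=(\tilde W^0-\bar d\,\mathbf 1\mathbf 1^T)/\sigma .$$

The entries of $X$ are centered, have variance $1/N$, and are bounded by $1/\sigma\to0$.

Fix $t>1$ and put $z=t+1/t>2$. Let $G=(zI-X)^{-1}$ if $\|X\|\le1+z/2$, and let $G=0$ otherwise. By (2), the first case has probability tending to one. In both cases $0\preceq G\preceq\frac{2}{z-2}I$.

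**Lemma 2.** *For any deterministic unit vector $\mathbf u\in V$,*

$$1/t-o_P(1)\le\mathbf u^TG\mathbf u\le t+o_P(1),\qquad \mathbf e^TG\mathbf u=o_P(1).$$

*Proof.* Suppose $\xi$ has at most $N$ independent centered entries of variance $1/N$, each bounded by $\epsilon\to0$. Let $H$ be symmetric, of bounded norm, and independent of $\xi$. Given $H$, the variance of $\xi^TH\xi$ is

$$\sum_aH_{aa}^2\mathrm{Var}(\xi_a^2)+\frac2{N^2}\sum_{a\ne b}H_{ab}^2\le\Big(\epsilon^2+\frac2N\Big)\|H\|^2 .$$

Therefore

$$\xi^TH\xi=\tfrac1N\mathrm{Tr}\,H+o_P(1). \tag{4}$$

Write $g=\frac1N\mathrm{Tr}\,G$. We apply (4) twice.

*First, to a column of the noise.* Let $\xi$ be column $a$ of $X$ without its diagonal entry. Define $G'$ in the same way as $G$, from $X$ with row and column $a$ deleted. It is independent of $\xi$. When $\|X\|\le1+z/2$, the Schur complement formula and eigenvalue interlacing give

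$$G_{aa}\,(z-X_{aa}-\xi^TG'\xi)=1,\qquad|\mathrm{Tr}\,G-\mathrm{Tr}\,G'|\le\tfrac2{z-2}.$$

So (4) yields $G_{aa}(z-g)-1=o_P(1)$. These errors are bounded and have the same law for every $a$, so their average over $a$ tends to zero in $L^1$. That average is

$$g(z-g)-1=(t-g)(g-1/t).$$

Hence $1/t-o_P(1)\le g\le t+o_P(1)$.

*Second, to a resampled copy of $\mathbf u$.* Let $u_i$ be the value of $\mathbf u$ on $c_i$. Independently of $X$, draw $N$ independent labels with law $(p_i)$, and set $\xi_a=u_i$ if the $a$th label is $i$. These entries are centered, have variance $1/N$, and are bounded by $N_{\min}^{-1/2}$. Thus $\xi^TG\xi=g+o_P(1)$ by (4). Also $E(\mathbf e^TG\xi)^2=E|G\mathbf e|^2/N\to0$.

Say label $i$ is drawn $N_i'$ times. Using only the labels, permute the entries of $\mathbf u$ into a vector $\mathbf u'$ so that, for each $i$, $\min(N_i,N_i')$ of the entries from $c_i$ land on positions with label $i$. On the remaining positions use $(x-y)^2\le2x^2+2y^2$. This gives

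$$E|\xi-\mathbf u'|^2\le2\sum_iu_i^2\,E|N_i'-N_i|\le2\sum_iu_i^2\sqrt{N_i}\le\frac2{\sqrt{N_{\min}}}\to0 .$$

So the conclusions of the lemma hold for $\mathbf u'$. The permutation is independent of $X$, fixes $\mathbf e$, and preserves the law of $X$. Hence they hold for $\mathbf u$. □

We can now prove the detectability result.

**Theorem 3.** *Fix $t>1$. Suppose that*

$$t\,\kappa\,\bar C_{-1}\le\sqrt{\frac{N}{\bar d(1-\bar d)}}, \tag{5}$$

*or merely that $\theta\ge t\sigma$. Then the spectral algorithm detects the cliques:*

$$\frac{z_1}{\sigma}\ge t+\frac1t-o_P(1),\qquad|\Pi\mathbf v|\ge\frac13\Big(\frac{t-1}{t+1}\Big)^2-o_P(1).$$

*Proof.* By Proposition 1, (5) implies $\theta\ge t\sigma$. Put $L=\|S\|/\sigma$, so that $L\ge t$.

*Coupling.* Take independent uniform variables $U_{ab}\in[0,1]$ for $a\le b$. Realize $\tilde W_{ab}=1\{U_{ab}\le W_{ab}\}$ and $\tilde W^0_{ab}=1\{U_{ab}\le\bar d\}$. The entries of $R-\sigma X$ are then independent, centered, bounded by one, and of variance at most $|S_{ab}|$.

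For $a\in c_i$, column $a$ of $S$ equals $S\mathbf 1_i/N_i$, so its length is at most $\|S\|/\sqrt{N_i}$. Hence $\sum_b|S_{ab}|\le\|S\|\sqrt{N/N_{\min}}$. Apply (2) with $s^2=\|S\|\sqrt{N/N_{\min}}+\sigma\sqrt{\log N}$. By (1), this gives $R-\sigma X=o_P(\sigma+\|S\|)$. Since $N(\hat d-\bar d)$ is centered with variance at most one,

$$\mathcal M/\sigma=X+S/\sigma+o_P(1+L). \tag{6}$$

*Eigenvalue.* Let $\mathbf u\in V$ be a top unit eigenvector of $B$, so that $B\succeq t\sigma\,\mathbf u\mathbf u^T$. Take the test vector $\mathbf y=G\mathbf u$ and put $h=\mathbf u^T\mathbf y$. By Lemma 2, $|\mathbf y|\ge h\ge1/t-o_P(1)$ and $\mathbf e^T\mathbf y=o_P(1)$. As $|\mathbf y|$ is bounded, (3) gives

$$\mathbf y^T(X+S/\sigma-zI)\,\mathbf y\ \ge\ -h+th^2-o_P(L)\ \ge\ -o_P(L).$$

By (6), $z_1/\sigma\ge z-o_P(L)$. Testing instead with a top eigenvector of $S$ gives $z_1/\sigma\ge L-2-o_P(L)$.

Let $m=\max(z-2,\,L-4)$. Averaging these two numbers with weights $\frac4{z+2}$ and $\frac{z-2}{z+2}$ shows that

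$$m\ge\frac{z-2}{z+2}\,L=\Big(\frac{t-1}{t+1}\Big)^2L .$$

Therefore $z_1/\sigma\ge2+m-o_P(L)=2+(1-o_P(1))\,m$, which proves the first claim.

*Eigenvector.* By (3), (6) and (2) in turn,

$$3L\,|\Pi\mathbf v|\ \ge\ \mathbf v^TS\mathbf v/\sigma\ \ge\ z_1/\sigma-\|X\|-o_P(L)\ \ge\ m-o_P(L).$$

Dividing by $3L$ proves the second claim. □

Theorem 3 gives the statement of [13] exactly as printed in the following two cases.

1. *Constant weights and proportions, any $k$.* Then (5) holds for all large $N$.
2. *Two equal cliques with arbitrary weights, and $\bar d\ge d_0>0$.* Then $\kappa=1$, and $\bar C_{-1}\le\sqrt{N/\bar d}$ implies (5) with $t=(1-d_0)^{-1/2}$.

For two equal cliques with $\bar d\to0$, the printed inequality suffices if it holds with any fixed relative slack. Proposition 5 shows that the slack cannot be dropped.

### 3.2. Clique identification

In [13] the purpose of detection is to partition the nodes. A standard randomized rounding (see e.g., [1]) turns $\mathbf v$ into a partition that is better than chance.

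For a set $T$ of nodes, let $f_i=|T\cap c_i|/N_i$. The quantity

$$\frac1N|\Pi\mathbf 1_T|^2=\sum_ip_i\Big(f_i-\frac{|T|}N\Big)^2$$

measures how differently $T$ treats the cliques.

**Corollary 4.** *In Theorem 3, suppose also that all $p_i\ge p_0$ for a constant $p_0>0$. Then $\mathbf v$ can be rounded to a set $T$ for which this quantity is bounded away from zero with probability tending to one.*

*Proof.* Let $\alpha=\frac13(\frac{t-1}{t+1})^2$ and $D=2/(\alpha\sqrt{p_0})$. Obtain $\tilde{\mathbf v}$ from $\mathbf v$ by zeroing the entries larger than $D/\sqrt N$ in modulus. These entries have total modulus at most $\sqrt N/D$, and the columns of $\Pi$ have length at most $1/\sqrt{p_0N}$. Hence $|\Pi\tilde{\mathbf v}|\ge\alpha/2-o_P(1)$.

Put each node $a$ in $T$ independently with probability $\frac12+\sqrt N\tilde v_a/(2D)$. Given $\mathbf v$, the vector $\Pi\mathbf 1_T$ has mean $\sqrt N\,\Pi\tilde{\mathbf v}/(2D)$ and total variance at most $\mathrm{Tr}\,\Pi\le1/p_0$. So $|\Pi\mathbf 1_T|/\sqrt N\ge\alpha/(4D)-o_P(1)$. □

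## 4. SHARPNESS AND COMPARISON

### 4.1. Validation

The results of this subsection are not used in the proof above. We first check that the threshold is in the right place.

**Proposition 5.** *Let $k$ be fixed and let all nodes have the same expected degree. If $\theta\le\sigma$, then $z_1\le(2+o_P(1))\sigma$.*

*Proof.* Here $S\mathbf e=0$, so $S=B\preceq\sigma\Pi$. Fix $t>1$. Applying Lemma 2 on a fine net, of bounded size, in the unit sphere of $V$ gives

$$\|G^{1/2}\Pi G^{1/2}\|=\|\Pi G\Pi\|\le t^2$$

with probability tending to one. Then $\Pi\preceq t^2(zI-X)$, and so $X+\Pi\preceq(z+1-t^{-2})I$. Now use (6), whose proof needed only (1), and let $t\downarrow1$. □

For $k$ identical cliques, $\kappa=k-1$ and $\theta=N\Delta_1/k=N/(\kappa\bar C_{-1})$. So for equal sizes $\kappa$ cannot be lowered in Theorem 3, and $t=1$ cannot be allowed. This agrees with the prediction in [14, Eqn. (15)].

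Next we show that the printed condition is insufficient for every algorithm, spectral or not. We use the second moment method. Banks, Moore, Neeman and Netrapalli [4] prove a corresponding impossibility result for bounded degrees.

**Proposition 6.** *Assign each node independently and uniformly to one of three cliques. Let $(\log N)/N\ll d\le1/10$ and*

$$\Delta=\tfrac53\sqrt{d(1-d)/N},\qquad w_i^{in}=d+\tfrac23\Delta,\qquad w_i^{out}=d-\tfrac13\Delta .$$

*Then $\bar C_{-1}\le0.95\sqrt{N/\bar d}$ with probability tending to one. Yet every estimator $\mathbf x=\mathbf x(\tilde W)$ with $|\mathbf x|\le1$, randomized or not, satisfies $|\Pi\mathbf x|=o_P(1)$.*

Taking $\mathbf x=\mathbf 1_T/\sqrt N$ shows that no algorithm partitions the nodes better than chance.

*Proof.* In probability, $p_i\to1/3$, $\bar d/d\to1$, and

$$\bar C_{-1}\sim\frac3{2\Delta}=0.9\sqrt{\frac N{d(1-d)}}\le\sqrt{0.9}\,\sqrt{N/d}.$$

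This proves the first claim.

Let $\tau$ be the labeling and let $K^\tau_{ab}=1\{\tau_a=\tau_b\}-\frac13$, so that $W=d\,\mathbf 1\mathbf 1^T+\Delta K^\tau$. We have $K^\tau_{ab}=\phi_{\tau_a}^T\phi_{\tau_b}$, where $\phi_i\in\mathbb R^3$ is the $i$th basis vector minus $(\frac13,\frac13,\frac13)$. Thus $K^\tau\succeq0$. When no clique is empty, $\|\Pi-3K^\tau/N\|=\max_i|1-3p_i|$, which is $o_P(1)$. So it suffices to show that $E\,\mathbf x^TK^\tau\mathbf x=O(\sqrt N)$.

Let $\tau'$ be an independent labeling and let $Z=\sum_a\phi_{\tau_a}\otimes\phi_{\tau'_a}$. Then $\sum_{a,b}K^\tau_{ab}K^{\tau'}_{ab}=|Z|^2$. Let $\Lambda_\tau$ be the likelihood ratio of $\tilde W$ given $\tau$ with respect to independent Bernoulli$(d)$ edges, and let $E_0$ be expectation under the latter. With $\beta=25/9$,

$$E_0\Lambda_\tau\Lambda_{\tau'}=\prod_{a\le b}\Big(1+\frac\beta NK^\tau_{ab}K^{\tau'}_{ab}\Big)\le\exp\Big(1+\frac{\beta|Z|^2}{2N}\Big).$$

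By Cauchy–Schwarz in the Frobenius norm,

$$\big(E\,\mathbf x^TK^\tau\mathbf x\big)^2\le E_0\big\|E_\tau[\Lambda_\tau K^\tau]\big\|_F^2\le E\Big[|Z|^2\exp\Big(1+\frac{\beta|Z|^2}{2N}\Big)\Big]. \tag{7}$$

The summands of $Z$ are independent and centered, and lie in a set of squared diameter $4/3$. Hoeffding's lemma gives $E\exp(\eta^TZ)\le\exp(N|\eta|^2/6)$ for every $\eta\in\mathbb R^9$. Fix $\beta<\beta'<3$ and let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^9$. Then

$$E\exp\frac{\beta'|Z|^2}{2N}=E\exp\big(\sqrt{\beta'/N}\,\zeta^TZ\big)\le E\exp\frac{\beta'|\zeta|^2}6<\infty .$$

Hence the right side of (7) is $O(N)$. □

### 4.2. Comparison with earlier proofs

We compare the proof with two rigorous routes to thresholds of this kind.

1. **Local laws.** The closest work is [11], which treats a fixed number of identical cliques with $\bar d\gg N^{-3/4}$. It uses an isotropic local law, quoted for dense graphs and proved in an appendix for sparse ones. It then follows the zeros of a determinant in the complex plane, with a separate step for repeated eigenvalues. Dumitriu, Flynn and Wang [9] reach degrees $\gg\log N$ for random spikes independent of the noise, using both a norm bound and a local law.

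2. **Universality and free probability.** The papers [3, 8] derive outlier transitions for very general noise from comparison theorems with Gaussian and free models.

These methods give more than we do, such as the exact limits of the outliers. The proof in Section 3.1 works at a single real point $z$. It needs no local law, semicircle law, complex analysis or determinant, and it does not have to decide which root of the quadratic $g$ is near. Its one quoted input, (2), concerns noise alone and locates the edge that [13] takes for granted.

Several ingredients are borrowed. The role of $\mathbf u^TG\mathbf u$ comes from [6, 14]. Comparing it with the trace for a vector with independent entries is the method of Benaych-Georges, Guionnet and Maïda [5]. The Schur complement step is the textbook Stieltjes transform computation [2], and the coupling is the usual monotone one. The simplification lies in using coupling and relabeling to reduce the heterogeneous block model to these elementary steps.

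## 5. CONCLUSION

We gave a short proof that the leading eigenpair of the modularity matrix detects heterogeneous cliques under the condition of Liu and Liu, corrected by the factor $\kappa$. Without a correction the statement already fails for three cliques, whatever algorithm is used. The result concerns correlation with the cliques and does not assert exact recovery. Bounded degrees lie outside assumption (1) and call for other matrices, such as the non-backtracking matrix [7].
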